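# Optimal Model Detection for Additive Models with a Fixed Number of Subjects and Complete Concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation and detection of zero, linear and nonlinear components in an additive model of fixed dimension, when $n$ subjects are each observed $m\ge n$ times. The covariates follow twice continuously differentiable trajectories. We assume that their baseline values have a positive density given the increments, and that their velocities have nonzero coordinates, span the space and have atomless ratios. The errors have bounded covariance operators, apart from arbitrary subject intercepts. Outside a set of designs of probability $Ce^{-cn}$, whatever the size of $m$, a two-step spline procedure attains on a fixed interval the minimax estimation and detection rates of $nm$ independent observations. A large enough fixed number of subjects therefore suffices. The result covers straight-line trajectories, for which we prove that every finite design violates the eigenvalue condition underlying the usual theory of additive models.

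**Keywords**

Additive Model, Model Detection, Longitudinal Data, Concurvity, Minimax Rate

## 1. Introduction

Many longitudinal studies follow a limited number of subjects very closely. For such data we consider the additive model

$$Y_{ij}=\alpha_i+\sum_{l=1}^d m_l\big(X_{il}(j/m)\big)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

Here $d\ge2$ is fixed, $X_i:[0,1]\to\mathbb R^d$ is the covariate trajectory of subject $i$, and $\alpha_i$ is an arbitrary subject effect. We write $N=nm$. Model detection means deciding which of the $m_l$ are zero, which are linear and which are nonlinear.

Wu and Xue [1] treated this problem by a two-fold penalty, with bounded $m$ and $n\to\infty$. We ask whether more visits can replace more subjects. The difficulty is that, for fixed $n$, all observations lie on $n$ curves, which never fill the covariate space.

The theory of additive models has rested since [2] on an eigenvalue condition. In our setting it reads

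$$\frac1n\sum_{i=1}^n\int_0^1\Big\{\sum_l f_l(X_{il}(t))\Big\}^2dt\ \ge\ c\sum_l\|f_l\|^2 \tag{2}$$

for centered splines $f_l$, with $c$ independent of the number $K$ of knots. Its failure is known as concurvity [3]. We call the concurvity *complete* when no $c>0$ works for all smooth centered functions.

[4] introduced automatic discovery of linear components. [5] studied selection for correlated data, and [6] allowed diverging cluster sizes in semivarying coefficient models; both let $n\to\infty$. [7] verified the population eigenvalue condition for Gaussian copulas. The recent optimality results [8] [9] concern independent observations. For linear regression, [10] obtained the rate of independent sampling when the number of trajectories is at least of the order of the number of parameters. Bounds from matrix concentration [11] carry a factor $\log K$, so they too need $n$ to grow.

Two lines of work concern a fixed number of curves or channels. [12] constructed special finite families of Möbius maps with a spectral gap, a property akin to (2). [13] [14] studied boxcar deconvolution, where unusually small eigenvalues occur but are rare; that problem is diagonal in the Fourier basis. We know of no published optimal-rate result for additive components on finitely many generic lines or polynomial curves.

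We make three contributions, under the conditions of Section 2.2.

1) We show that a fixed number of subjects gives the optimal rates for estimating the components and their slopes. Only the baseline values need be random.

2) We give a detection rule that attains the minimax separation rates, uses two error moments, and estimates no correlation parameter.

3) We prove that concurvity is complete for every finite set of straight-line trajectories. Thus 1) and 2) cannot be proved through (2), and (2) is not necessary for optimal estimation or detection.

Section 2 presents the procedure and its properties. Section 3 gives examples, and Section 4 discusses limitations. Lemmas and proofs are in the **Appendix**.

## 2. Methodology and Asymptotic Properties

### 2.1. Two-Step Splines with Two Thresholds

We study the components on $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. We normalize $\int_0^1m_l=0$. With $\psi_1(x)=\sqrt{12}\,(x-1/2)$, put

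$$\beta_l=\langle m_l,\psi_1\rangle,\qquad \nu_l=\|m_l-\beta_l\psi_1\|.$$

These measure the slope and the nonlinearity of $m_l$.

Fix an integer $r\ge2$. Let $\mathcal H$ be the Sobolev space of tuples $f=(f_1,\dots,f_d)$ on $[-1,2]$, with

$$\|f\|_{\mathcal H}^2=\sum_l\int_{-1}^2\{f_l^2+(f_l^{(r)})^2\}.$$

Call a visit *retained* if $X_i(j/m)\in[-1,2]^d$. The pilot estimator $\tilde f$ minimizes, over $f\in\mathcal H$ and the $\alpha_i$,

$$\sum_{(i,j)\text{ retained}}\Big\{Y_{ij}-\alpha_i-\sum_lf_l(X_{il}(j/m))\Big\}^2+\|f\|_{\mathcal H}^2. \tag{3}$$

This spline is undersmoothed, and we smooth it again, in the spirit of [15]. Let $\Pi_K$ be the orthogonal projection of $L^2[0,1]$ onto the mean-zero piecewise polynomials of degree less than $r$ on $K$ equal cells. It acts on tuples componentwise. Define

$$\hat m_l=\Pi_{K_1}\tilde f_l,\qquad \hat\beta_l=\langle\tilde f_l,\psi_1\rangle,\qquad K_1=\lceil N^{1/(2r+1)}\rceil .$$

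For detection, compute (3) separately on two halves of the subjects, obtaining $\tilde f^{(1)}$ and $\tilde f^{(2)}$. Put

$$K_2=\lceil N^{2/(4r+1)}\rceil,\qquad \delta_N=N^{-2r/(4r+1)},\qquad \Pi^\circ f=\Pi_{K_2}f-\langle f,\psi_1\rangle\psi_1,$$

$$D_l=\big\langle\Pi^\circ\tilde f^{(1)}_l,\ \Pi^\circ\tilde f^{(2)}_l\big\rangle .$$

Given $h\ge1$, declare $m_l$ nonlinear if $D_l>h^2\delta_N^2/4$. Otherwise declare it linear if $|\hat\beta_l|>h/(2\sqrt N)$, and zero if not.

### 2.2. Asymptotic Properties

We use the following assumptions.

**(A1)** The $X_i$ are independent copies of a process $X$ with $C^2$ paths. Given the increment process $Z=X-X(0)$, the baseline $X(0)$ has a density that is positive almost everywhere on $\mathbb R^d$.

**(A2)** Let $V$ be the velocity $X'$ at an independent uniform time. No proper linear subspace contains $V$ almost surely. The coordinates of $V$ are almost surely nonzero, and $|V_k/V_l|$ has no atoms for $k\ne l$.

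**(A3)** Given all covariates, the vectors $\varepsilon_i$ are independent and have mean zero, and their covariance matrices have eigenvalues at most $\sigma^2$.

**(A4)** $\|(m_1,\dots,m_d)\|_{\mathcal H}\le L_0$.

One statement needs a further condition.

**(A5)** There are $\rho_1,\dots,\rho_d>0$ such that, for each $l$, with positive probability $|V_k|/\rho_k>(d-1)^4|V_l|/\rho_l$ for all $k\ne l$.

Together with the $\alpha_i$, (A3) covers the AR(1) and compound symmetry errors used in [1]. Write $E_X$ for expectation given the covariates.

**Theorem 1.** Suppose that (A1)–(A4) hold. There are $c,C>0$, depending only on the law of $X$ and on $r,L_0,\sigma$, with the following property. For all $m\ge n\ge2$ there is an event $\Omega_{n,m}$, determined by the covariates, with $P(\Omega_{n,m})\ge1-Ce^{-cn}$, on which

$$\max_lE_X\|\hat m_l-m_l\|^2\le CN^{-2r/(2r+1)},\qquad \max_lE_X(\hat\beta_l-\beta_l)^2\le CN^{-1}.$$

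**Theorem 2.** Suppose that (A1)–(A4) hold. The event $\Omega_{n,m}$ can be chosen so that the following also holds on it, for every $h\ge1$. If each component on $[0,1]$

a) is zero, or

b) is linear with $|\beta_l|\ge hN^{-1/2}$, or

c) has $\nu_l\ge h\delta_N$,

then all components are classified correctly with conditional probability at least $1-C/h^2$. If (A5) also holds, the event in Theorems 1 and 2 can be chosen independently of $m$.

The bound on the exceptional probability does not involve $m$, so we may fix $n$ and let $m\to\infty$. The rates are those of independent sampling [2] [16]. Standard arguments show that no design improves them.

**Theorem 3.** Let the errors be independent $N(0,\sigma^2)$, with $\sigma,L_0>0$, and fix any covariate values. There is $c>0$, depending only on $r,L_0,\sigma$, such that the following holds over the class (A4). Every estimator of $m_1$ has maximal risk at least $cN^{-2r/(2r+1)}$. For every test of $m_1=0$ against linear $m_1$ with $|\beta_1|\ge cN^{-1/2}$, or against $\nu_1\ge c\delta_N$, the two maximal error probabilities sum to at least $1/2$.

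Finally, Theorems 1 and 2 apply to designs that violate (2).

**Theorem 4.** Let $X_{il}(t)=a_{il}+b_{il}t$, $i\le n$, for any real coefficients with $b_{i1}b_{i2}\ne0$. For every $\epsilon>0$ there is a smooth $F$ with $\int_0^1F=0$, $\|F\|=1$ and

$$\sum_{i=1}^n\int_0^1\{F(X_{i1}(t))-F(X_{i2}(t))\}^2dt<\epsilon .$$

The idea behind Theorems 1 and 2 is as follows. When covariate $l$ moves more slowly than the others, a given frequency of $m_l$ is confounded mainly with *lower* frequencies of the other components. The problem is then triangular up to a compact error. Averaging over subjects damps the noise passed from one frequency band to the next, because the baselines supply random phases. The same subjects can be reused in infinitely many bands, because phases at well separated frequencies are orthogonal. This bounds the Hilbert–Schmidt norm of the error covariance, which is all that estimation and detection require.

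The band-by-band correction resembles the golfing scheme of [17], which uses fresh data at each step. The orthogonality is that of classical lacunary series, and averaging over translations recalls [18]. Negative Sobolev spaces are used for random maps in [19], and the argument under (A5) uses the inequality of [20].

## 3. Examples

**Random intercepts and slopes.** Let $X(t)=a+bt$ with $(a,b)$ nondegenerate Gaussian. Then (A1), (A2) and (A5) hold. With probability at least $1-Ce^{-cn}$, the realized $n$ line segments are completely concurve and yet give the optimal rates for every $m\ge n$. If instead $a$ is nondegenerate Gaussian and $b$ is independent and uniform on $[1,1.01]^d$, then (A1) and (A2) still hold. They also hold if one of the slopes is replaced by $1$, as for age under staggered entry.

**A common growth curve.** Let $X(t)=a+z(t)$, where $a$ has a positive density and $z$ is a fixed real-analytic curve. If $z$ lies in no affine hyperplane, (A2) follows from analyticity. If it lies in one, a nontrivial sum of linear components is constant along every trajectory and is absorbed by the $\alpha_i$. In this family, therefore, finitely many subjects give the optimal nonparametric rates exactly when the linear model is identifiable.

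## 4. Concluding Remark

Under (A1)–(A4), optimal estimation and model detection require neither a growing number of subjects nor an eigenvalue bound. Our constants are not explicit, so we do not determine how many subjects are needed. The results concern a fixed interval inside the range of the covariates. They exclude smooth subject-specific error curves, whose covariance eigenvalues grow with $m$. Effects of baseline covariates are absorbed by the $\alpha_i$ and are not estimated. Whether atoms in the speed ratios can always be allowed remains open.

## Appendix: Proofs of Theorems

Constants $c,C$ are deterministic. Constants $C_*$ may depend on the trajectories, but not on $K$, $m$ or the frequency band. For an operator $S$, $\|S\|$ is the operator norm and $\|S\|_p=\{\operatorname{tr}(S^*S)^{p/2}\}^{1/p}$. We work with an infinite sequence of subjects and assume (A1) and (A2) in the lemmas on the design.

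**Lemma 1.** There are $\rho_l>0$, $1<\Lambda<B$ and nondegenerate closed intervals $U_l\subset(0,1)$ such that, for each $l$, with positive probability

$$B^{-1}\le|X_l'(t)|\le B,\qquad \Lambda\le\frac{|X_k'(t)|/\rho_k}{|X_l'(t)|/\rho_l}\le B\qquad(t\in U_l,\ k\ne l). \tag{4}$$

Under (A5) we may take $\Lambda>(d-1)^4$.

**Proof.** Draw independent copies $v^1,\dots,v^d$ of $V$. Almost surely they lie in the support of $V$ and have nonzero coordinates. Almost surely, also, the sums $\sum_i\log|v^i_{\pi(i)}|$ are distinct for distinct permutations $\pi$. Indeed, given the other vectors, a tie prescribes one ratio $|v^i_k/v^i_l|$.

Fix such vectors, and relabel them so that the identity gives the smallest sum. Give the directed edge $l\to k$ the weight $\log|v^l_k/v^l_l|-\epsilon$. For small $\epsilon>0$ all cycles have positive weight. Let $\log\rho_k$ be the least weight of a path ending at $k$, allowing the empty path. Then

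$$|v^l_k|/\rho_k\ge e^\epsilon|v^l_l|/\rho_l\qquad(k\ne l).$$

Hence coordinate $l$ is strictly the slowest, on these scales, with positive probability. Condition (A5) gives the same conclusion with the factor $(d-1)^4$. Continuity of $X'$ and a countable union over rational intervals and constants now give (4). □

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *Fourier projection* is the orthogonal projection of $L^2(\mathbb T)$ onto a finite symmetric set of frequencies $\xi$.

**Lemma 2.** Let $\varphi$ be $C^2$ on a compact interval of $\mathbb T$ and injective modulo $2\pi$, with $1\le\Lambda\le|\varphi'|\le B$. Let $w$ be $C^1$ with support in the interior of that interval, and put $T_wg=w\cdot(g\circ\varphi)$. Then $\|T_w\|\le\sup|w|$. For $\theta>1$ and Fourier projections $P,P'$ the following hold, with $C_*$ depending only on $w,\varphi,\Lambda,B,\theta$.

a) If $P$ has $|\xi|\le\lambda$, $P'$ has $|\xi|\ge\lambda'>0$, and $\theta\lambda\le\Lambda\lambda'$, then $\|PT_wP'\|\le C_*/\lambda'$.

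b) If $P$ has $|\xi|\ge\lambda>0$, $P'$ has $|\xi|\le\lambda'$, and $\theta B\lambda'\le\lambda$, then $\|PT_wP'\|\le C_*/\lambda$.

**Proof.** The first bound is a change of variables. For the others we use the identity $\partial T_w=T_{w'}+T_{w\varphi'}\partial$, where $\partial$ is differentiation.

For a), put $w_s=w/(\varphi')^s$ and $x_s=\|PT_{w_s}P'\|$. Then $T_{w_s}\partial=\partial T_{w_{s+1}}-T_{w_{s+1}'}$. Inverting $\partial$ on the range of $P'$ gives

$$x_s\le(\Lambda/\theta)x_{s+1}+C_*(s+1)\Lambda^{-s}/\lambda'.$$

Since $x_s\le C_*\Lambda^{-s}$, iteration gives $x_0\le(C_*/\lambda')\sum_s(s+1)\theta^{-s}$.

For b), put $w_s=w(\varphi')^s$ and invert $\partial$ on the range of $P$. This gives

$$x_s\le x_{s+1}/(\theta B)+C_*(s+1)B^s/\lambda .$$

Since $x_s\le C_*B^s$, iteration again gives the claim. □

**A finite design.** Multiply covariate $l$ by $c/\rho_l$. Then $[0,1]$ becomes an interval $J_l$, and for small $c$ the interval $[-1,2]$ becomes $J_l^+\subset(-\pi,\pi)$. Norms change only by constants. Shrink the $U_l$ so that, under (4), each coordinate $k$ varies by less than $|J_k|/2$ on $U_l$. Coordinate $l$ still sweeps an interval whose length is bounded below.

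Take a smooth $0\le\chi_l\le1$ that equals one on $J_l$ and is supported in the image of $(-1/2,3/2)$. Write $\chi_l=\sum_b\omega_{lb}$ as a finite sum of smooth nonnegative functions, each supported in an interval shorter than that lower bound. Let $b_0$ be the number of pairs $(l,b)$. Put $\theta=\Lambda^{1/2}$, and choose integers $p,M,q$ with

$$\theta^{p-1}\ge B,\qquad \theta^{M-p}>8,\qquad \kappa:=(3b_0^2d^2/q^2)^{1/4}\le\frac1{2p}. \tag{5}$$

Divide the first $n_1=Mqb_0$ subjects into $M$ groups. In each group assign $q$ subjects to each type $(l,b)$. Define two events by requiring the following of every subject $i$ of type $(l,b)$.

- $E_1$: (4) holds, and the support of $\omega_{lb}$ lies in the interior of $X_{il}(U_l)$.
- $E_2$: $X_{ik}(U_l)$ lies in the interior of $J_k$ for all $k\ne l$.

By (A1) and Lemma 1, $P(E_1\cap E_2)>0$.

For such a subject and $k\ne l$, write $e=(i,k)$ and $a_e=X_{ik}(0)$. The event $E_1$ does not involve the $a_e$. On $E_1$, let $t_i$ be the inverse of $X_{il}$ on $U_l$. Define $T_e$ on $L^2(\mathbb T)^d$ by

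$$(T_eg)_l(x)=q^{-1}\omega_{lb}(x)\,g_k\big(Z_{ik}(t_i(x))\big),$$

with the other components zero. Then $\|T_e\|\le1/q$. Let $\tau_ag=g(\cdot+a)$, and for group $\gamma$ put

$$R_\gamma=\sum_{e\text{ in group }\gamma}T_e\tau_{a_e}.$$

For $f\in\mathcal H$, let $Af$ be the collection of functions $t\mapsto\sum_kf_k(X_{ik}(t))$, each restricted to its subject's time window and centered there. We give it the $L^2$ norm. Put $g=(\chi_lf_l)_l$.

On $E_1\cap E_2$, evaluate the $i$th function at $t_i(x)$, multiply by $\omega_{lb}(x)/q$, and sum over the subjects of group $\gamma$ with slow coordinate $l$. The result is $g_l+(R_\gamma g)_l$ plus a linear combination of the $\omega_{lb}$.

Put $\lambda_j=\theta^j$. Let $P_0$ project each component onto $|\xi|<\lambda_1$, and let $P_j$ project it onto $\lambda_j\le|\xi|<\lambda_{j+1}$ for $j\ge1$. In band $j$ we use group $[j]=j\bmod M$, and we put $R=\sum_jP_jR_{[j]}$. There are finitely many groups, so $R$ is bounded. The preceding identity gives a bounded operator $W$ and a finite-dimensional space $\mathcal W\subset L^2(\mathbb T)^d$ with

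$$(I+R)g-WAf\in\mathcal W\qquad\text{for all }f\in\mathcal H. \tag{6}$$

Let $R^\flat$ be the sum of the blocks $P_jRP_{j'}$ with $\max(1,j-p)\le j'<j$. It is bounded because it is banded. Lemma 2 a) applies when $j'\ge\max(j,1)$, and b) applies when $j'<j-p$. Only finitely many other blocks remain. Hence

$$\|P_j(R-R^\flat)P_{j'}\|\le C_*/\lambda_{\max(j,j')}. \tag{7}$$

Define finite-rank operators recursively by

$$S_j=P_j-\sum_{j'<j}P_jR^\flat P_{j'}S_{j'}. \tag{8}$$

By induction, $S_j=P_jS_j$ and $S_j(I+R^\flat)=P_j$.

**Lemma 3.** On $E_1$, let $E_a$ denote the average over independent uniform $a_e\in\mathbb T$, with all other variables fixed. Then

$$\big(E_a\|S_j\|_4^4\big)^{1/4}\le C\lambda_j^{1/4}.$$

**Proof.** Fix $\max(1,j-p)\le j'<j$. Expanding (8) writes $S_{j'}$ as a sum of products of blocks along strictly decreasing sequences of bands. A block with output band $s$ involves only the variables of group $[s]$, and it is a trigonometric polynomial of degree at most $\lambda_s$ in each. So in each variable of group $[j]$, the degree of $S_{j'}$ is at most

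$$\lambda_j\sum_{s\ge1}\theta^{-sM}\le2\lambda_j\theta^{-M}<\lambda_{j'}/4, \tag{9}$$

by (5).

Put $H_e=T_e\tau_{a_e}P_{j'}S_{j'}$ for $e$ in group $[j]$. Then

$$\|R_{[j]}S_{j'}\|_4^4=\sum_{e_1,\dots,e_4}\operatorname{tr}\big(H_{e_1}^*H_{e_2}H_{e_3}^*H_{e_4}\big).$$

Suppose that an index $e$ occurs exactly once in a term. As a function of $a_e$, the factor $\tau_{a_e}P_{j'}$ has only frequencies of modulus at least $\lambda_{j'}$. The only other dependence on $a_e$ is through the four copies of $S_{j'}$, whose total degree is less than $\lambda_{j'}$ by (9). The term therefore has mean zero.

At most $3(qb_0d)^2$ terms remain. By Hölder's inequality for traces, each is at most $q^{-4}\|S_{j'}\|_4^4$ in modulus. Thus

$$E_a\|R_{[j]}S_{j'}\|_4^4\le\kappa^4E_a\|S_{j'}\|_4^4 .$$

Write $s_j=(E_a\|S_j\|_4^4)^{1/4}$. Since $\|P_j\|_4\le C_0\lambda_j^{1/4}$, (8) and (5) give

$$s_j\le C_0\lambda_j^{1/4}+\tfrac12\max_{j'<j}s_{j'}.$$

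Induction gives $s_j\le2C_0\lambda_j^{1/4}$. □

On $E_1$ define

$$\Xi_K=K^{-1/4}\sum_j\min\{1,(K/\lambda_j)^{1/2}\}\,\|S_j\|_4 .$$

Lemma 3 gives $\sup_KE_a\Xi_K\le C$ and $E_a\sum_j\lambda_j^{-1/3}\|S_j\|_4\le C$. By (A1), the joint law of the $a_e$ modulo $2\pi$ and the other variables is absolutely continuous with respect to the law in which the $a_e$ are independent and uniform. Consequently

$$\sum_j\lambda_j^{-1/3}\|S_j\|_4<\infty\ \text{ a.s. on }E_1,\qquad \lim_{x\to\infty}\sup_KP(E_1,\ \Xi_K>x)=0. \tag{10}$$

**Lemma 4.** Almost surely on $E_1\cap E_2$, we can enlarge $A$ by finitely many windows from further subjects so that, for every $K$, there is a linear map $L_K$ with

$$L_KAf=\Pi_Kf\quad(f\in\mathcal H),\qquad \|L_K\|_4\le C_*K^{1/4}\Xi_K .$$

All windows are compact, and on them the covariates lie in the interior of $\prod_lJ_l^+$.

**Proof.** *Step 1: a finite-dimensional kernel.* By (10), $S=\sum_jS_j$ is bounded from $L^2(\mathbb T)^d$ to the Sobolev space $H^{-1/3}(\mathbb T)^d$. By (7) and (10), the series

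$$\mathcal K=\sum_{j,j'}P_j(R-R^\flat)P_{j'}S_{j'}$$

converges in operator norm on $L^2(\mathbb T)^d$, so $\mathcal K$ is compact. If $u=(I+R^\flat)g$, then $Su=g$ and $(I+\mathcal K)u=(I+R)g$.

Let $Q$ project onto $\mathcal W^\perp$. The operator $Q(I+\mathcal K)$ is Fredholm, so its kernel $\mathcal N$ is finite-dimensional.

*Step 2: further subjects remove the kernel.* Condition on the first $n_1$ subjects. For a further subject, take any compact time interval on which $X$ is interior to $\prod_lJ_l$ and no coordinate of $X'$ vanishes. For smooth $\eta$ supported in its interior, put

$$\Phi(g)=\int\eta'(t)\sum_lg_l(X_l(t))\,dt .$$

After a change of variables, each $g_l$ is paired with a $C^1$ function. So $\Phi$ extends continuously to $H^{-1/3}$.

Suppose that $u\in\mathcal N$ is such that, almost surely, all these functionals of a new subject vanish at $g=Su$. By (A1), for almost every $Z$ this holds for Lebesgue-almost every baseline. Fix $x$ interior to $\prod_lJ_l$, and a time $t_0$ at which no coordinate of $Z'$ vanishes. Integrate over baselines near $x-Z(t_0)$ against a product of narrow smooth kernels. For the mollified components $g_l^\epsilon$, we find that

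$$\sum_lg_l^\epsilon\big(x_l+Z_l(t)-Z_l(t_0)\big)$$

is constant near $t_0$. Hence $\sum_l(g_l^\epsilon)'(x_l)V_l=0$ almost surely, and (A2) gives $(g_l^\epsilon)'(x_l)=0$. Thus each $g_l$ is constant on the interior of $J_l$.

It follows that any $u\in\mathcal N$ without this constancy property is detected by a new subject with positive probability, and hence almost surely by some later subject. Each detection lowers the dimension of the remaining kernel. We obtain finitely many functionals $\Phi_1,\dots,\Phi_s$ such that

$$\mathcal Fu=\big(Q(I+\mathcal K)u,\ \Phi_1(Su),\dots,\Phi_s(Su)\big)$$

vanishes only if each $(Su)_l$ is constant on the interior of $J_l$. Add their windows to $A$.

The operator $\mathcal F$ is Fredholm and so has a bounded generalized inverse. Take $g=(\chi_lf_l)_l$ and $u=(I+R^\flat)g$. By (6) and $\int\eta'=0$, $\mathcal Fu$ is a bounded linear function of $Af$. There is therefore a bounded operator $\mathcal B$, independent of $f$, with

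$$u-\mathcal BAf\in\ker\mathcal F. \tag{11}$$

*Step 3: projection.* Let $\psi$ be in the range of $\Pi_K$, extended by zero. Equivalence of norms for polynomials on each cell gives

$$\|\psi(\cdot+v)-\psi\|_{L^2}^2\le CK|v|\,\|\psi\|_{L^2}^2 .$$

Averaging over $0\le v\le2/\lambda_j$ and using Parseval's identity, we get

$$\|P_j\psi\|_{L^2}\le C\min\{1,(K/\lambda_j)^{1/2}\}\|\psi\|_{L^2}.$$

So $\Pi_KS:=\sum_j\Pi_KS_j$ converges, and $\|\Pi_KS\|_4\le CK^{1/4}\Xi_K$.

The same bound shows that $\psi\in H^{1/3}$. By dilation and mollification, each component of $\psi$ is an $H^{1/3}$-limit of smooth functions supported inside $J_l$. It also has mean zero. Hence $\Pi_KS$ vanishes on $\ker\mathcal F$. By (11), $L_K=\Pi_KS\mathcal B$ has the required properties. □

We now return to the discrete visits. Let $Q_i(f)$ be the centered sum of squares of $\sum_lf_l(X_{il}(j/m))$ over the retained visits of subject $i$. For a set $\mathcal I$ of subjects and $\mu>0$, define $G_{\mathcal I,\mu}$ on $\mathcal H$, and then $\Sigma_K$, by

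$$\langle f,G_{\mathcal I,\mu}f\rangle_{\mathcal H}=\sum_{i\in\mathcal I}Q_i(f)+\mu\|f\|_{\mathcal H}^2,\qquad \Sigma_K(\mathcal I,\mu)=\Pi_KG_{\mathcal I,\mu}^{-1}\Pi_K^* .$$

Here $\Pi_K$ is regarded as a map from $\mathcal H$ to $L^2[0,1]^d$. Equivalently,

$$\langle\psi,\Sigma_K\psi\rangle=\sup_{f\ne0}\frac{\langle\psi,\Pi_Kf\rangle^2}{\langle f,G_{\mathcal I,\mu}f\rangle_{\mathcal H}}. \tag{12}$$

**Lemma 5.** For every $K$ and $m\ge|\mathcal I|$, with probability at least $1-Ce^{-c|\mathcal I|}$,

$$\|\Sigma_K(\mathcal I,1)\|_2\le\frac{C\sqrt K}{|\mathcal I|\,m}. \tag{13}$$

Under (A5), one event serves for all $K$ and all $m\ge|\mathcal I|$.

**Proof.** Let $\mathcal I_*$ be the finite set of subjects used in Lemma 4. For all large $m$, and each $t$ in one of the windows, the visit at $\lceil mt\rceil/m$ is retained. Since $r\ge2$, replacing $t$ by this visit time changes $\sum_lf_l(X_{il}(t))$ by at most $C_*\|f\|_{\mathcal H}/m$. Thus

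$$\|Af\|_{L^2}^2\le C_*m^{-1}\langle f,G_{\mathcal I_*,1/m}f\rangle_{\mathcal H}.$$

By (12) and Lemma 4, $\Sigma_K(\mathcal I_*,1/m)\le C_*m^{-1}L_KL_K^*$. Adding subjects can only decrease $\Sigma_K$. So, for some deterministic integer $s$, there is positive probability that $E_1\cap E_2$ occurs and

$$\|\Sigma_K(\{1,\dots,s\},1/m)\|_2\le s\sqrt K\,\Xi_K^2/m\qquad\text{for all }K\text{ and all }m\ge s.$$

Call a batch of $s$ subjects *good* if $\|\Sigma_K(\text{batch},1/m)\|_2\le C_1\sqrt K/m$. By (10), for large $C_1$ a batch is good with probability bounded below, uniformly in $K$ and $m\ge s$.

We may assume $|\mathcal I|\ge s$, by enlarging $C$. Split $\mathcal I$ into disjoint batches. By the binomial tail bound, the number $k$ of good batches is at least $c|\mathcal I|$ with the stated probability. Since $k\le m$, the operator $G_{\mathcal I,1}$ dominates the sum of their operators $G_{\text{batch},1/m}$. Operator convexity of the inverse gives

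$$G_{\mathcal I,1}^{-1}\le k^{-2}\sum_{\text{good}}G_{\text{batch},1/m}^{-1},$$

and (13) follows.

Now assume (A5). It is enough to modify the construction so that $\|S_j\|_4\le C_*\lambda_j^{1/4}$ for all $j$. Then $\sup_K\Xi_K<\infty$, and a batch can be required to be good for all $K$ and all $m\ge s$ at once.

Take $M=q=1$ and $\Lambda>(d-1)^4$, and work on $E_1\cap E_2$. The operator $R/(d-1)$ preserves positivity and is a contraction on $L^\infty$. Its adjoint $\mathcal L$ is a contraction on $L^1$, with terms $(d-1)^{-1}(\omega_{lb}\psi_l/|\varphi'|)\circ\varphi^{-1}$. Differentiating these terms gives

$$\|(\mathcal L\psi)'\|_{L^1}\le\Lambda^{-1}\|\psi'\|_{L^1}+C_*\|\psi\|_{L^1}.$$

So the functions $\mathcal L^k1$ are uniformly bounded. This bounds the powers of $R/(d-1)$ on $L^1$, and interpolation gives $\|R^k\|\le C_*(d-1)^k$ on $L^2$, with $C_*$ independent of $k$.

For odd $k$, apply $\sum_{v=0}^{k-1}(-R)^v$ to (6). We obtain (6) with $R^k$ in place of $R$, and with new $W$ and $\mathcal W$. The operator $R^k$ is a finite sum of operators as in Lemma 2, with $\Lambda^k\le|\varphi'|\le B^k$.

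Let $R^\flat$ now consist of its blocks with $j'\ge1$ that are covered by neither part of Lemma 2. It is banded, (7) holds for $R^k$, and its blocks satisfy $\lambda_{j'}<\theta^2\Lambda^{-k}\lambda_j$. If $\|S_{j'}\|_4\le2C_0\lambda_{j'}^{1/4}$ for all $j'<j$, then (8) gives

$$\|S_j\|_4\le C_0\lambda_j^{1/4}\{1+C_*(d-1)^k\Lambda^{-k/4}\},$$

again with $C_*$ independent of $k$. For large odd $k$ the expression in braces is at most $2$, which closes the induction. The proof of Lemma 4 then applies unchanged. □

**Proof of Theorem 1.** Let $\Omega_{n,m}$ be the event that (13) holds for the whole sample with $K=1$ and $K=K_1$, and for both halves with $K=K_2$. Under (A5) use the simultaneous events of Lemma 5 instead.

Let $\mathcal D$ map $f$ to its additive values at the retained visits, centered within subjects. Put $G=\mathcal D^*\mathcal D+I$ and $f^0=(m_1,\dots,m_d)$. The $\alpha_i$ cancel from (3), so

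$$\tilde f-f^0=G^{-1}\mathcal D^*\varepsilon-G^{-1}f^0 .$$

For any $\psi$, put $v=G^{-1}\Pi_K^*\psi$. By (A3) and (A4),

$$E_X\langle\psi,\Pi_K(\tilde f-f^0)\rangle^2\le\sigma^2|\mathcal Dv|^2+L_0^2\|v\|_{\mathcal H}^2\le C\langle\psi,\Sigma_K\psi\rangle. \tag{14}$$

Taking $K=1$ gives the bound for the slopes. Since $\Sigma_K$ has rank at most $drK$, we have $\operatorname{tr}\Sigma_{K_1}\le CK_1/N$. Piecewise polynomial approximation gives $\|m_l-\Pi_Km_l\|\le CK^{-r}$. Hence

$$E_X\|\hat m_l-m_l\|^2\le C(K_1/N+K_1^{-2r})\le CN^{-2r/(2r+1)}.\qquad\square$$

**Proof of Theorem 2.** We may assume that $h$ is large. Put $b=\Pi^\circ m_l$ and $\zeta_s=\Pi^\circ(\tilde f_l^{(s)}-m_l)$ for $s=1,2$. Given the covariates, $\zeta_1$ and $\zeta_2$ are independent. By (13) and (14), their uncentered second-moment matrices $\Gamma_s$ satisfy

$$\|\Gamma_s\|_2\le C\sqrt{K_2}/N\le C\delta_N^2 .$$

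Now $D_l-\|b\|^2=\langle b,\zeta_1+\zeta_2\rangle+\langle\zeta_1,\zeta_2\rangle$, and $E_X\langle\zeta_1,\zeta_2\rangle^2=\operatorname{tr}(\Gamma_1\Gamma_2)$. Therefore

$$E_X(D_l-\|b\|^2)^2\le C(\|b\|^2\delta_N^2+\delta_N^4).$$

In cases a) and b) we have $b=0$. The component is then declared nonlinear with probability at most $C/h^4$.

In case c), $\|b\|^2\ge\nu_l^2-CK_2^{-2r}\ge h^2\delta_N^2/2$. An error requires $|D_l-\|b\|^2|\ge\|b\|^2/2$, which has probability at most $C/h^2$.

Finally, Theorem 1 shows that $|\hat\beta_l-\beta_l|\ge h/(2\sqrt N)$ has probability at most $C/h^2$. Summing over $l$ completes the proof. □

**Proof of Theorem 3.** Set the $\alpha_i$ and the other components to zero. Let $\phi\ne0$ be smooth, supported in $(0,1)$, and orthogonal to $1$ and $x$. Among $K$ equal cells of $[0,1]$, at least $K/2$ contain at most $2N/K$ observed values of the first covariate. Summing over these cells, put

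$$f_s(x)=c_0K^{-r}\sum_ks_k\phi(Kx-k+1),\qquad s_k=\pm1 .$$

For small $c_0$ these functions satisfy (A4), and each has $\nu_1=\|f_s\|\ge cc_0K^{-r}$. The data reduce to independent variables $N(s_k\mu_k,1)$ with $\mu_k^2\le Cc_0^2NK^{-2r-1}$. Give the signs independent uniform priors.

For $K=K_1$ the $\mu_k$ are bounded, so each sign has Bayes squared error bounded below. The Bayes risk is thus at least $cK_1^{-2r}$.

For $K=K_2$, the likelihood ratio of the mixture to the null has second moment

$$\prod_k\cosh(\mu_k^2)\le\exp(Cc_0^4N^2K_2^{-4r-1})\le\exp(Cc_0^4).$$

For small $c_0$ the total variation distance is at most $1/2$.

For the linear alternative, take $c_0N^{-1/2}\psi_1$ times a smooth compactly supported function equal to one on $[0,1]$. Its Kullback–Leibler divergence from the null is at most $Cc_0^2$, and Pinsker's inequality applies. □

**Proof of Theorem 4.** Write $X_{i2}=p_iX_{i1}+q_i$ with $p_i\ne0$. The multiplicative group generated by the $|p_i|$ is isomorphic to some $\mathbb Z^k$. A large cube in it is a finite set $\mathcal S\subset(0,\infty)$ with the Følner property

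$$\#(\mathcal S\,\triangle\,|p_i|\mathcal S)\le\frac{\epsilon}{2n}\,\#\mathcal S\qquad(i\le n).$$

Put

$$F_s(x)=(2/\#\mathcal S)^{1/2}\sum_{\omega\in\mathcal S}\cos(s\omega x).$$

By simultaneous Dirichlet approximation, we can let $s\to\infty$ along a sequence on which every $s\omega q_i$ tends to zero modulo $2\pi$. Along it, $F_s(p_ix+q_i)-F_s(|p_i|x)\to0$ uniformly in $x$.

Cosines with distinct positive $\omega$ become orthogonal on every fixed interval. Hence $\int_0^1F_s\to0$, $\|F_s\|\to1$, and

$$\int_0^1\{F_s(X_{i1}(t))-F_s(X_{i2}(t))\}^2dt\ \longrightarrow\ \frac{\#(\mathcal S\,\triangle\,|p_i|\mathcal S)}{\#\mathcal S}\le\frac{\epsilon}{2n}.$$

Centering and normalizing $F_s$ for a large $s$ in this sequence gives $F$. □
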